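# Approximate formulations for all low-dimensional disjunctions of a mixed-integer set

Claude

*Autonomous unpublished manuscript*

**Abstract**

A bounded mixed-integer program can be relaxed by requiring only $k$ integer combinations of its integer variables to be integral. We show that a single extended formulation is as strong as each of these relaxations, up to a factor $1-\epsilon$, for maximizing every objective that is nonnegative on the linear relaxation. For fixed $k$ and $\epsilon$, the formulation can be a linear program of quasi-polynomial size or a semidefinite program of polynomial size. If the $k$ integrality conditions are imposed with a fixed positive tolerance, it can be a linear program of polynomial size. The constraint matrix may have arbitrary signs. These are existence results.

**Keywords:** Integer Programming, Extended Formulations, Disjunctive Programming, Split Cuts.

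## 1 Introduction

Let $P=\{x\in R^n: Ax\le b\}$ be a polytope given by $m$ inequalities, with $n\ge2$, and let

$$\mathcal F=\{x\in P:\ x_j\in Z\ \text{ for } j\in I\}.$$

Call an integer matrix with $n$ columns *admissible* if its columns outside $I$ are zero. An admissible matrix $\Pi$ with $k$ rows defines the following relaxation of $\mathcal F$:

$$P_\Pi=\operatorname{conv}\{x\in P:\ \Pi x\in Z^k\}.$$

The *size* of a formulation counts its variables and constraints, and the orders of any semidefinite blocks. Coefficients are real numbers. Our main result is the following.

**Theorem 1.1** *Let $k\ge1$ and $0<\epsilon<1$. There exists a convex set $Q$, with $\mathcal F\subseteq Q\subseteq P$, such that for every admissible $\Pi$ with $k$ rows:*

*(a) for each $x\in Q$ there is $y\in P$ with $(1-\epsilon)x+\epsilon y\in P_\Pi$;*

*(b) $Q\subseteq\big(P+\epsilon(P-P)\big)_\Pi$.*

*One such set has a linear extended formulation of size $m^{O(k^4\epsilon^{-2}\log^2n)}$. Another has a semidefinite extended formulation of size $m\,n^{O(k^{5/2}/\epsilon)}$.*

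Suppose that $w^Tx\ge0$ on $P$, as happens when $P\subseteq R^n_+$ and $w\ge0$. Then (a) gives

$$\inf_\Pi\ \max\{w^Tx:x\in P_\Pi\}\ \ge\ (1-\epsilon)\max\{w^Tx:x\in Q\}.\tag{1}$$

On the left, $\Pi$ is chosen after $w$ is known, and its entries can be arbitrarily large. On the right, $Q$ depends on neither.

For a compact set $C$, write $\operatorname{wd}(c,C)=\max_Cc^Tx-\min_Cc^Tx$. Another consequence of (a) is that every inequality $c^Tx\le c_0$ valid for some $P_\Pi$ is violated on $Q$ by at most $\epsilon\operatorname{wd}(c,P)$.

A linear formulation of polynomial size suffices if integrality is imposed with a tolerance. Put

$$P_{\Pi,\gamma}=\operatorname{conv}\{x\in P:\ \|\Pi x-z\|_\infty\le\gamma\ \text{ for some } z\in Z^k\}.$$

**Theorem 1.2** *Let $k\ge1$ and $0<\epsilon,\gamma<1$. There exists a polytope $Q$, with $\mathcal F\subseteq Q\subseteq P$, that satisfies (a) with $P_{\Pi,\gamma}$ in place of $P_\Pi$, for every admissible $\Pi$ with $k$ rows. It has a linear extended formulation of size $m^{C}$, where $C$ depends only on $k$, $\epsilon$ and $\gamma$.*

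For Chvátal–Gomory cuts no integrality tolerance is needed.

**Theorem 1.3** *Let $0<\epsilon<1$. There exists a polytope $Q$, with $\mathcal F\subseteq Q\subseteq P$ and a linear extended formulation of size $m^{O(\epsilon^{-2}\log(2/\epsilon))}$, such that*

$$\pi^Tx\ \le\ \big\lfloor\max\{\pi^Ty:y\in P\}\big\rfloor+\epsilon\operatorname{wd}(\pi,P)$$

*for every $x\in Q$ and every admissible row $\pi^T$.*

If $\mathcal F$ is empty we may take $Q=\emptyset$, so the proofs assume $\mathcal F\ne\emptyset$.

### 1.1 Motivation

Bienstock [4] gave a polynomial-size formulation of a 0-1 knapsack set that is accurate to a factor $1-\epsilon$ for all nonnegative objectives at once. The difficulty lies in handling the objectives simultaneously.

For one objective, the rounding of Ibarra and Kim [15] already shows that a few integrality conditions are enough. Assume that each item fits by itself, and let $W^*$ be the optimum. Group the items of profit above $\epsilon W^*$ into $O(\epsilon^{-1}\log(2/\epsilon))$ classes, within which profits agree up to a factor $1+\epsilon$. Require only that the number of items taken from each class be an integer. A solution is rounded by taking the lightest items of each class, reoptimizing over the remaining items, and dropping one fractional item. So this relaxation has value at most $(1+\epsilon)^2W^*$.

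The classes depend on the objective. In [4] that dependence is avoided by a disjunction on the heaviest items, together with an exchange argument particular to one knapsack row. That paper closes by asking whether general lifting operators can match a disjunction designed from the numerical data.

Theorem 1.1 shows that the dependence on the objective can be removed for every bounded mixed-integer set. Suppose that, for each objective nonnegative on $P$, some $k$ integrality conditions give integrality gap at most $\alpha$. Then by (1) a single formulation has gap at most $\alpha/(1-\epsilon)$ for all these objectives. For the knapsack set itself, the linear formulation in [4] is smaller than ours.

The sets $P_\Pi$ account for many standard tools:

- With $k=1$ they imply all split cuts [8], including Gomory mixed-integer and mixed-integer rounding cuts.
- With general $k$ they imply all intersection cuts that use the integrality of $k$ basic variables of a simplex tableau.
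- They imply the bound of any branch-and-bound tree whose branching vectors span a space of dimension at most $k$. Here the rows of $\Pi$ are a basis of the lattice generated by those vectors.

The intersection of all the $P_\Pi$ is the lattice closure of Dash, Günlük and Morán [9]. Part (b) says that $Q$ lies in this closure for a slightly enlarged polytope.

The closest earlier results are of two kinds. Cevallos, Weltge and Zenklusen [7] use the flatness theorem to approximate $P_\Pi$, for arbitrary $P$ and *one fixed* $\Pi$, by a formulation of size $m(1+k/\epsilon)^{O(k)}$. We use their slicing argument. Our task is to serve all matrices $\Pi$ with one small formulation.

The second kind treats all Chvátal–Gomory cuts, but only for monotone systems. Fixed-rank closures are approximated for set covering by Bienstock and Zuckerberg [6] and by Fiorini, Huynh and Weltge [11]. For packing, Mastrolilli [19] gives semidefinite formulations, and Eisenbrand, Fiorini, Rohwedder and Wei [10] give linear ones. Those results are constructive and cover several rounds of cuts. Ours cover a much larger family of cuts, on any polytope, for one round. See also [16] for the Lasserre hierarchy on knapsack sets, and [3] for split closures in few integer dimensions.

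### 1.2 The disjunctive procedure with shared terms

The procedure of Balas [1] introduces a homogenized copy of $x$ for each term of a disjunction. We need to impose a great many disjunctions, so we let them draw their terms from a common pool. The bookkeeping is done with signed measures, a viewpoint from [18, 5].

Let $X$ be the vertex set of $\operatorname{conv}\mathcal F$, which is finite. Write $s_0(x)=1$ and $s_i(x)=b_i-A_ix$ for $1\le i\le m$. Let $\mathcal G$ be a family of nonnegative functions on $X$ that contains the constant $1$. Define $Q(\mathcal G)$ as the set of points $x=\sum_{v\in X}\mu(v)\,v$, where $\mu\in R^X$ satisfies

$$\sum_{v}\mu(v)=1,\qquad \sum_v\mu(v)g(v)s_i(v)\ge0\quad(g\in\mathcal G,\ 0\le i\le m).\tag{2}$$

Every probability vector satisfies (2), so $\mathcal F\subseteq Q(\mathcal G)$. Taking $g=1$ shows that $Q(\mathcal G)\subseteq P$.

The vector $\mu$ can be eliminated. Put $y^g_0=\sum_v\mu(v)g(v)$ and $y^g=\sum_v\mu(v)g(v)v$. As $\mu$ ranges over $R^X$, the list $(y_0^g,y^g)_{g\in\mathcal G}$ ranges over a linear subspace. Hence $Q(\mathcal G)$ is described by the equations of that subspace and

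$$x=y^1,\qquad y^1_0=1,\qquad y_0^g\ge0,\qquad Ay^g\le y_0^g\,b\quad(g\in\mathcal G).\tag{3}$$

For finite $\mathcal G$ this formulation has size $O(m|\mathcal G|)$, since boundedness of $P$ forces $m>n$.

**Lemma 1.4** *Let $g_1,\dots,g_L$ be nonnegative combinations of members of $\mathcal G$, with $\sum_tg_t=1$ on $X$. Let $\mu$ satisfy (2), and put $x=\sum_v\mu(v)v$ and $\lambda_t=\sum_v\mu(v)g_t(v)$. Then $\lambda$ is a probability vector and $x=\sum_{\lambda_t>0}\lambda_tx^t$, where*

$$x^t=\frac1{\lambda_t}\sum_v\mu(v)g_t(v)\,v\ \in\ P\cap\operatorname{aff}\{v\in X:g_t(v)>0\}.$$

*Proof.* By linearity, the inequalities in (3) hold for each $g_t$. Thus $\lambda_t\ge0$, and the $\lambda_t$ sum to $1$. If $\lambda_t=0$, then $Ay^{g_t}\le0$, and so $y^{g_t}=0$ because $P$ is bounded. If $\lambda_t>0$, then $Ax^t\le b$, and the displayed formula is an affine combination. Finally, $x=\sum_ty^{g_t}$. ■

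## 2 The construction

We first describe the idea. For nonempty $B\subseteq X$ put $P^B=P\cap\operatorname{aff}B$, and fix $\Pi$.

Suppose that some integer combination of the rows of $\Pi$ is nonconstant on $B$ and has small width on $P^B$. We then split $B$ according to the values of that combination. This lowers the dimension of $\Pi B$, so it happens at most $k$ times along any branch. When no such combination remains, a small move within $P^B$ makes $\Pi x$ integral.

The obstacle is that there may be exponentially many directions of small width. For instance, if $P$ is a simplex $\{x\ge0:\sum_jx_j\le1\}$, every 0-1 vector is one. We overcome this by cutting the level sets into smaller pieces that many directions can share. An affine function of small width can be normalized to a probability, and both this probability and its complement are nonnegative combinations of slacks. This yields large constant blocks in the matrix of values of all such functions. Since that matrix has rank at most $n+1$, it can be partitioned into few constant blocks.

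### 2.1 Formal description

We use the flatness theorem with the bound of Banaszczyk, Litvak, Pajor and Szarek [2].

**Flatness theorem.** *There are numbers $1\le\varphi_k=O(k^{3/2})$ with the following property. Let $\Lambda$ be a lattice of rank between $1$ and $k$. Let $K$ be a nonempty compact convex subset of its span, with $K\cap\Lambda=\emptyset$. Then some nonzero linear functional on that span is integral on $\Lambda$ and has width at most $\varphi_k$ on $K$.*

We apply it to lattices $\Lambda=V\cap Z^k$, with $V$ a rational subspace. A basis of such a lattice extends to a basis of $Z^k$, so the functional is given by a vector $u\in Z^k$.

Set $W=\lceil\varphi_k/\epsilon\rceil$. Say that a nonempty set $B\subseteq X$ is *$\Pi$-wide* if $\operatorname{wd}(\Pi^Tu,P^B)>W$ for every $u\in Z^k$ such that $u^T\Pi x$ is nonconstant on $B$.

**Lemma 2.1** *If $B$ is $\Pi$-wide, then every translate $T$ of $\epsilon P^B$ that lies in $\operatorname{aff}B$ contains a point $x$ with $\Pi x\in Z^k$.*

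*Proof.* Choose $v\in B$. Then $\Pi(\operatorname{aff}B)=\Pi v+V$, where $\Pi v$ is integral and $V$ is spanned by integer vectors. If $V=\{0\}$, any point of $T$ will do.

Otherwise, suppose that $\Pi T-\Pi v$ misses $V\cap Z^k$. The flatness theorem gives $u\in Z^k$, not vanishing on $V$, with $\epsilon\operatorname{wd}(\Pi^Tu,P^B)\le\varphi_k$. Then $u^T\Pi x$ is nonconstant on $B$ and has width at most $W$ on $P^B$, a contradiction. ■

Let $\mathcal A(B)$ be the set of functions $f:B\to\{0,1,\dots,W\}$ that extend to an affine function of width at most $W$ on $P^B$. This set does not depend on $\Pi$.

**Lemma 2.2** *For each nonempty $B\subseteq X$ there is a family $\mathcal S(B)$ of $m^{O(W^2\log^2n)}$ nonempty subsets of $B$ with the following property. For every $f\in\mathcal A(B)$, the set $B$ can be partitioned into members of $\mathcal S(B)$ on each of which $f$ is constant.*

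The proof uses ideas from communication complexity, which Yannakakis [23] introduced into this subject. Steps 2 and 3 follow Gavinsky and Lovett [12], and Step 4 is the recursion of Nisan and Wigderson [20]. Sampling according to dual multipliers also appears in [10], for packing constraints.

*Proof.* Let $M$ be the matrix with entries $M_{f,v}=f(v)$, for $f\in\mathcal A(B)$ and $v\in B$. Its rank is at most $\rho=n+1$. It suffices to partition $M$ into the stated number of constant submatrices, and to take their column sets as $\mathcal S(B)$.

We may merge identical columns. A matrix of rank $r$ with entries in $\{0,\dots,W\}$ has at most $(W+1)^r$ distinct rows, because $r$ of its columns determine each row. The same holds for columns. So we may assume that $M$ has at most $(W+1)^{2\rho}$ entries.

*Step 1: a decomposition of the all-ones matrix.* For each $f$, fix an affine extension as in the definition of $\mathcal A(B)$. Let $a_f$ be its minimum on $P^B$, and put $p_f=(f-a_f)/W$. Then $0\le p_f\le1$ on $P^B$. By Farkas' lemma there are $\alpha_i(f),\beta_i(f)\ge0$ such that, on $\operatorname{aff}B$,

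$$p_f=\sum_{i=0}^m\alpha_i(f)s_i,\qquad 1-p_f=\sum_{i=0}^m\beta_i(f)s_i.\tag{4}$$

Toss $t=\lceil2W^2\ln(16\rho)\rceil$ independent coins, each showing heads with probability $p_f(v)$. If $h$ heads appear, estimate $f(v)$ by the element of $\{0,\dots,W\}$ nearest to $a_f+Wh/t$, breaking ties downward. By Hoeffding's inequality, the estimate is wrong with probability at most $2e^{-t/(2W^2)}\le1/(8\rho)$.

The probability of a sequence of tosses is a product of $t$ factors $p_f(v)$ or $1-p_f(v)$. Expand each such product using (4). Then split each resulting term according to the estimate, which depends only on $f$ and the sequence. We obtain $N=(W+1)(2m+2)^t$ terms $c_\omega(f)d_\omega(v)$, with nonnegative factors and labels $j_\omega\in\{0,\dots,W\}$, such that for all $f$ and $v$

$$\sum_\omega c_\omega(f)d_\omega(v)=1,\qquad\sum_{\omega:\ j_\omega\ne f(v)}c_\omega(f)d_\omega(v)\le\frac1{8\rho}.\tag{5}$$

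The first equation gives $(\max c_\omega)(\max d_\omega)\le1$. After rescaling, we may assume that all factors lie in $[0,1]$.

*Step 2: a large, nearly constant submatrix.* Consider any submatrix $M'$ of $M$, with $E>0$ entries. Choose $\omega$ uniformly, and choose $\sigma,\tau$ uniformly in $(0,1)$, all independently. Let $H$ be the submatrix of $M'$ with rows $\{f:c_\omega(f)>\sigma\}$ and columns $\{v:d_\omega(v)>\tau\}$. Call an entry of $H$ *wrong* if it differs from $j_\omega$.

By (5), the expected number of entries of $H$ is $E/N$. The expected number of wrong entries is at most $E/(8\rho N)$. So for some choice,

$$|H|-4\rho\cdot\#\{\text{wrong entries}\}\ \ge\ E/(2N).$$

This $H$ has at least $E/(2N)$ entries, of which a fraction at most $1/(4\rho)$ are wrong.

*Step 3: a large constant submatrix.* Keep the rows of $H$ in which the fraction of wrong entries is at most $1/(2\rho)$. At least half the rows are kept. Among them choose at most $\rho$ that span all the kept rows. Delete every column in which one of these spanning rows is wrong. At least half the columns remain.

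On the remaining columns the spanning rows are constant, and hence so is every kept row. Its constant value is $j_\omega$, since fewer than half of its entries in $H$ were wrong. We conclude that every submatrix of $M$ has a constant submatrix containing at least a fraction $1/(8N)$ of its entries.

*Step 4: the partition.* Let $M'$ be a submatrix of rank at most $r$. Write it as

$$M'=\begin{pmatrix}C&S\\T&D\end{pmatrix},$$

where $C$ is the constant submatrix from Step 3. Replacing $C$ by zero changes the rank by at most one, so $\operatorname{rank}S+\operatorname{rank}T\le r+1$. Hence either the rows through $C$ or the columns through $C$ form a strip of rank at most $(r+3)/2$.

Remove this strip and repeat on what is left. Each removal takes at least a fraction $1/(8N)$ of the remaining entries. So $M'$ is partitioned into at most $q=\lceil16N\rho\ln(W+1)\rceil+1$ submatrices of rank at most $(r+3)/2$.

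Apply this procedure to $M$, then to each piece, and so on. After $i$ rounds all ranks are at most $3+(\rho-3)/2^i$. After $\lceil\log_2\rho\rceil$ rounds they are at most $3$. A piece of rank at most $3$ has at most $(W+1)^3$ distinct rows, so it splits into at most $(W+1)^4$ constant submatrices. The total number of constant submatrices is at most

$$(W+1)^4\,q^{\lceil\log_2\rho\rceil}=m^{O(W^2\log^2n)}.\qquad ■$$

Now define

$$\mathcal S_0=\{X\},\qquad\mathcal S_{i+1}=\bigcup_{B\in\mathcal S_i}\mathcal S(B),\qquad\mathcal S=\mathcal S_0\cup\dots\cup\mathcal S_k.$$

Our linear formulation is (3), with $\mathcal G$ the family of indicator functions of the members of $\mathcal S$. Its size is $m^{O(kW^2\log^2n)}=m^{O(k^4\epsilon^{-2}\log^2n)}$.

**Lemma 2.3** *For every admissible $\Pi$ with $k$ rows, $X$ can be partitioned into $\Pi$-wide members of $\mathcal S$.*

*Proof.* Start with the partition $\{X\}$. Suppose a part $B\in\mathcal S_i$, obtained after $i$ refinements, is not $\Pi$-wide. Let $u$ be a witness. Then

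$$f(v)=u^T\Pi v-\min_{v'\in B}u^T\Pi v'$$

belongs to $\mathcal A(B)$ and is nonconstant. Replace $B$ by the partition that Lemma 2.2 gives for $f$.

Each new part $B'$ lies in $\mathcal S_{i+1}$. Since $f$ is constant on $B'$, we have $\dim\operatorname{aff}(\Pi B')<\dim\operatorname{aff}(\Pi B)$. A part whose image has dimension zero is $\Pi$-wide, so no branch needs more than $k$ refinements. ■

**Lemma 2.4** *Suppose that $X$ is partitioned into $\Pi$-wide sets whose indicator functions belong to $\mathcal G$. Then $Q(\mathcal G)$ satisfies (a) and (b) for this $\Pi$.*

*Proof.* Let $x\in Q(\mathcal G)$. By Lemma 1.4, $x$ is a convex combination $\sum_B\lambda_Bx^B$, with $B$ ranging over parts and $x^B\in P^B$.

(a) Apply Lemma 2.1 to $(1-\epsilon)x^B+\epsilon P^B$, which is contained in $P^B$. We get $y^B\in P^B$ with $(1-\epsilon)x^B+\epsilon y^B\in P_\Pi$. Take $y=\sum_B\lambda_By^B$.

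(b) Fix $c\in R^n$. Choose $B$ with $c^Tx^B\ge c^Tx$, and let $z$ minimize $c^Tz$ over $P^B$. The set $x^B+\epsilon(P^B-z)$ lies in both $\operatorname{aff}B$ and $P+\epsilon(P-P)$. All its points have value at least $c^Tx$. By Lemma 2.1, one of them has an integral image under $\Pi$. So no hyperplane strictly separates $x$ from the polytope $(P+\epsilon(P-P))_\Pi$. ■

Lemmas 2.3 and 2.4 prove the linear case of Theorem 1.1.

### 2.2 The semidefinite formulation

Let $d=kW$, and let $\mathcal G$ consist of the squares of all polynomials of degree at most $d$, restricted to $X$. The inequalities in (2) now say that $m+1$ matrices of order $\binom{n+d}{d}$ are positive semidefinite. Their entries are linear in the moments of $\mu$ of degree at most $2d+1$. These moments range over a linear subspace, so $Q(\mathcal G)$ has a formulation of size $m\,n^{O(d)}$. It is Lasserre's relaxation [17] taken modulo the polynomials that vanish on $X$, as in [13].

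Repeat the proof of Lemma 2.3, but split each part $B$ into the level sets of $f$. On $X$, the indicator of a level set equals the indicator of $B$ times a Lagrange polynomial in $f$ of degree at most $W$. So the indicator of each final part agrees on $X$ with a polynomial of degree at most $d$. An indicator equals its own square, and therefore belongs to $\mathcal G$. Lemma 2.4 now completes the proof of Theorem 1.1.

### 2.3 Linear formulations of polynomial size

Let $\mathcal G_\ell$ be the family of all products of $\ell$ functions from $s_0,\dots,s_m$, with repetitions allowed. Products of constraints are a classical device; see for instance [18]. The formulation of $Q(\mathcal G_\ell)$ has size $m^{O(\ell)}$. In this section $W$ denotes an arbitrary positive integer.

**Lemma 2.5** *Let $\Phi$ be an admissible matrix with $r\ge1$ rows, each of width at most $W$ on $P$. Let $0<\zeta\le1/4$ and $\ell\ge r\lceil2W^2\ln(2r/\zeta)\rceil$. Then every $x\in Q(\mathcal G_\ell)$ is a convex combination $\sum_\omega\lambda_\omega x^\omega$ of points of $P$, for which there are $v^\omega\in X$ with*

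$$\sum_\omega\lambda_\omega\|\Phi(x^\omega-v^\omega)\|_\infty\le2\zeta W.$$

*Proof.* For each row put $p_i(x)=(\Phi_ix-\min_{y\in P}\Phi_iy)/W$. Given $v\in X$, toss $\lceil2W^2\ln(2r/\zeta)\rceil$ coins of bias $p_i(v)$ for each $i$. Let $g_\omega(v)$ be the probability of the outcome $\omega$. The functions $g_\omega$ sum to $1$. By Farkas' lemma, they are nonnegative combinations of members of $\mathcal G_\ell$. Let $\mu$ represent $x$, and take $\lambda_\omega$ and $x^\omega$ from Lemma 1.4.

Estimate $\Phi v$ from $\omega$ by rescaling the empirical frequencies and rounding to the nearest integers. Choose $v^\omega\in X$ so that $\Phi v^\omega$ is this estimate, if possible, and arbitrarily otherwise. The value $g_\omega(v)$ depends only on $j=\Phi v$, so we write it as $g_\omega(j)$. Hoeffding's inequality and a union bound give

$$\sum_{\omega:\ \Phi v^\omega\ne j}g_\omega(j)\le\zeta\qquad\text{for all }j\in\Phi X.\tag{6}$$

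Define two vectors indexed by $\Phi X$:

$$\nu(j)=\sum_{v:\ \Phi v=j}\mu(v),\qquad\nu'(j)=\sum_{\omega:\ \Phi v^\omega=j}\lambda_\omega .$$

The first may have negative entries, while the second is a probability vector. Since $\lambda_\omega=\sum_j\nu(j)g_\omega(j)$, inequality (6) gives $\|\nu'-\nu\|_1\le2\zeta\|\nu\|_1$. Hence $\|\nu\|_1\le1+\frac12\|\nu\|_1$, that is, $\|\nu\|_1\le2$.

For $\lambda_\omega>0$ we have

$$\lambda_\omega\Phi(x^\omega-v^\omega)=\sum_j\nu(j)\,g_\omega(j)\,(j-\Phi v^\omega).$$

Also $\|j-\Phi v^\omega\|_\infty\le W$. Take norms, sum over $\omega$, and use (6). The total is at most $\|\nu\|_1\zeta W\le2\zeta W$. ■

*Proof of Theorem 1.3.* Take $W=\lceil1/\epsilon\rceil$, $\zeta=\epsilon/(4W)$ and $r=1$. Let $Q=Q(\mathcal G_\ell)$, with the smallest $\ell$ allowed in Lemma 2.5. Put $\beta=\max_P\pi^Ty$.

If $\operatorname{wd}(\pi,P)>W$, the claim follows from $\beta<\lfloor\beta\rfloor+1$. If $\pi^Tx$ is constant on $X$, it follows from $Q\subseteq\operatorname{aff}X$. Otherwise $1\le\operatorname{wd}(\pi,P)\le W$. For $x\in Q$, Lemma 2.5 then gives

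$$\pi^Tx\le\sum_\omega\lambda_\omega\pi^Tv^\omega+2\zeta W\le\lfloor\beta\rfloor+\epsilon.\qquad ■$$

For Theorem 1.2 we separate the directions of small width from the others by a large gap. Define $W_0=1$ and

$$\delta_i=\frac{\min\{\epsilon,\gamma\}}{4\,k!\,W_i^{k+1}},\qquad W_{i+1}=\lceil\varphi_k/\delta_i\rceil+kW_i.$$

These numbers depend only on $k$, $\epsilon$ and $\gamma$.

**Lemma 2.6** *For every admissible $\Pi$ with $k$ rows there are $i\le k$ and an admissible matrix $\Phi$, with at most $k$ rows and possibly none, such that:*

*(i) each row of $\Phi$ has width at most $W_i$ on $P$;*

*(ii) if $x\in P$, $v\in X$ and $\|\Phi(x-v)\|_\infty\le\delta_i$, then $(1-\delta_i)x+\delta_iy\in P_{\Pi,\gamma}$ for some $y\in P$.*

*Proof.* Let $K=\Pi P+[0,1]^k$, and define a norm on $R^k$ by

$$\|u\|_K=\operatorname{wd}(u,K)=\operatorname{wd}(\Pi^Tu,P)+\|u\|_1.$$

Let $V_i$ be the span of the integer vectors of norm at most $W_i$. These spaces are nested, so $V_i=V_{i+1}$ for some $i\le k$. Write $V=V_i$, $W=W_i$ and $\delta=\delta_i$.

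Let the rows of $U$ be integer vectors of norm at most $W$ that form a basis of $V$. Put $\Phi=U\Pi$. This gives (i).

The entries of $U$ are at most $W$ in absolute value. Applying Cramer's rule to a maximal nonsingular submatrix, we get a matrix $G$ such that $UG$ is the identity and $\|Ge\|_\infty\le k!\,W^k\|e\|_\infty$ for all $e$. If $V=\{0\}$, we read $GU$ as zero.

Let $x$ and $v$ be as in (ii), and put

$$K_1=(1-\delta)\Pi x+\delta K-\Pi v,\qquad K_2=\{a-GUa:\ a\in K_1\}\subseteq\ker U.$$

Each $a\in K_1$ has the form

$$a=\Pi(x-v)+\delta\big(\Pi(y-x)+c\big),\qquad y\in P,\ c\in[0,1]^k.\tag{7}$$

Therefore $\|Ua\|_\infty\le\delta+\delta W\le2\delta W$, and so $\|GUa\|_\infty\le\gamma/2$.

We claim that $K_2$ contains an integer point. This is clear if $\ker U=\{0\}$. Otherwise, suppose it does not. The flatness theorem gives $u\in Z^k\setminus V$ with

$$\varphi_k\ \ge\ \operatorname{wd}(u,K_2)\ =\ \delta\,\|u-U^TG^Tu\|_K.$$

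Round $G^Tu$ coordinatewise to a nearest integer vector $t$. The integer vector $u-U^Tt$ lies outside $V=V_{i+1}$, so its norm exceeds $W_{i+1}$. Hence

$$\|u-U^TG^Tu\|_K>W_{i+1}-kW/2>\varphi_k/\delta,$$

a contradiction.

So some $a\in K_1$ is within $\gamma/2$ of $Z^k$ in the maximum norm. With $y$ and $c$ as in (7), the vector $\Pi((1-\delta)x+\delta y)=a+\Pi v-\delta c$ is within $\gamma/2+\delta\le\gamma$ of $Z^k$. ■

*Proof of Theorem 1.2.* Put $\zeta_i=\epsilon\delta_i/(4W_i)$ and

$$\ell=\max_{0\le i\le k}k\lceil2W_i^2\ln(2k/\zeta_i)\rceil,$$

and let $Q=Q(\mathcal G_\ell)$. Fix $\Pi$ and $x\in Q$, and take $i$ and $\Phi$ from Lemma 2.6.

Decompose $x$ by Lemma 2.5, with $W=W_i$ and $\zeta=\zeta_i$. If $\Phi$ has no rows, use instead the one-term decomposition and any point of $X$. Put

$$\theta_\omega=\|\Phi(x^\omega-v^\omega)\|_\infty/\delta_i,\qquad\theta=\sum_\omega\lambda_\omega\theta_\omega\le\epsilon/2,\qquad z^\omega=\frac{x^\omega+\theta_\omega v^\omega}{1+\theta_\omega}.$$

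Then $z^\omega\in P$ and $\|\Phi(z^\omega-v^\omega)\|_\infty\le\delta_i$. By Lemma 2.6, there are $y^\omega\in P$ with $(1-\delta_i)z^\omega+\delta_iy^\omega\in P_{\Pi,\gamma}$.

Average these points with the weights $\lambda_\omega(1+\theta_\omega)/(1+\theta)$. We obtain a point $\alpha x+(1-\alpha)y'$ of $P_{\Pi,\gamma}$, where $y'\in P$ and

$$\alpha=\frac{1-\delta_i}{1+\theta}\ \ge\ (1-\epsilon/4)(1-\epsilon/2)\ \ge\ 1-\epsilon.$$

This point equals $(1-\epsilon)x+\epsilon y$ for a point $y$ on the segment from $x$ to $y'$, and that segment lies in $P$. ■

## 3 Conclusion

The size of the linear formulation in Theorem 1.1 cannot be polynomial in $m$ and $1/\epsilon$, even for $k=1$. Let $P$ be the fractional matching polytope of the complete graph on $N$ vertices. Each odd-set inequality is valid for some $P_\Pi$ with $k=1$, so (a) places $(1-\epsilon)Q$ inside the matching polytope. Sinha [22] proved that, for fixed $\epsilon$, such an approximation needs $N^{\Omega(1/\epsilon)}$ inequalities.

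Exponential growth in $k$ is also necessary. Taking $k=n$ and $\Pi$ the identity gives the integer hull of a pure integer program. Pelleriti and Pokutta [21] give bounded-degree graphs on $n$ vertices for which every linear or semidefinite formulation of maximum-weight stable set, within a prescribed constant factor, has size $2^{\Omega(n)}$.

Our formulations use the linear relations that hold on $X$, and we give no efficient way to find them. An efficient construction for all $P$ would have consequences for lattice problems. Håstad [14] proved that, for a full-rank lattice $L\subseteq R^n$ and a point $t$, some nonzero dual vector $u$ satisfies

$$\operatorname{dist}(u^Tt,Z)\ \ge\ \|u\|_2\operatorname{dist}(t,L)/(6n^2+1).$$

Let $C$ be a basis matrix of $L$, and take $P=\{x:\|Cx-t\|_\infty\le1\}$ with all variables integer. If $\operatorname{dist}(t,L)\le1$, then $Q\neq\emptyset$. If $\operatorname{dist}(t,L)>(6n^2+1)\sqrt n$, then $P_\Pi=\emptyset$ for $\Pi=u^TC$, and (a) forces $Q=\emptyset$. So computing a rational linear formulation as in Theorem 1.1 in quasi-polynomial time, even for $k=1$, would approximate the distance to a lattice within $O(n^{5/2})$ in quasi-polynomial time. We know of no such algorithm.

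Two questions remain open. The first is whether the linear formulation in Theorem 1.1 can have polynomial size for fixed $k$ and $\epsilon$, with no tolerance. The second is whether (a) can hold for the intersection of all the $P_\Pi$. Our point $y$ depends on $\Pi$, and we obtain a statement about the whole closure only after enlarging $P$, as in (b).
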